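\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CRM}{\mathrm{CRM}}

\title{On a short proof of the collapsed representation of\\ hierarchical Completely Random Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our goal is a short proof of the theorem of Pandey and Dukkipati that Poisson processes directed by a hierarchical completely random measure (CRM) can be generated exactly from finitely many dishes, tables and customers. Earlier proofs isolate the atoms that receive observations, one level at a time. We never examine the atoms. We colour the observations at random and compute the probability that none is coloured, once for the model and once for the sampler. Each computation has three steps, and the answers agree. The proof uses only Campbell's formula, the exponential series and the uniqueness of probability generating functions. We also recover the associated count distributions and treat hierarchies of any depth.
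\end{abstract}

\section{Introduction}

In a mixed membership model, several objects draw their latent features from one pool, as documents draw on a common stock of topics. The hierarchical Dirichlet process \citep{teh} lets this pool be infinite, and its Chinese restaurant franchise describes a sample in finite terms. Finite descriptions are also known for gamma hierarchies with Poisson observations \citep{zhou} and for beta hierarchies with Bernoulli observations \citep{roy}.

\citet{pd} found such a description for arbitrary homogeneous CRMs with Poisson observations. Their proof obtains the distinct points of a sample from the structure theorem of \citet{kingman}. It computes the counts by exponential tilting \citep{james05} and factorial moment measures, extends the result to atomic base measures, and applies it at each level.

The simplest earlier proof known to us is that of \citet[Propositions 2.1, 2.2, 3.1 and Theorem 3.1]{jlp23}; see also \citet{jlp21,jlp25}. Building on \citet{james17}, they split the jumps of each object-specific measure into observed and unobserved ones. They regroup the observed jumps by the atoms of the base measure, and then split the base measure by a multivariate version of the same argument. Their method also covers other observation models and gives the posterior of the weights. These are not part of the theorem, and we do not pursue them.

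Here we check the finished sampler directly, treating the whole hierarchy at once. The ingredients are known. Random colouring is the method of collective marks \citep{dantzig}, applied to the generating functionals of Cox and cluster processes \citep{dvj}. The distribution in Lemma~\ref{group} occurs in \citet{pitman} and \citet{ot}, and its generating function is displayed in \citet{yak}. The same series expansion appears in the proof of Proposition 3.1 of \citet{pd}. Composition of Laplace exponents is Bochner's subordination, stated for this hierarchy by \citet[Theorem 2.3]{cds}. The passage from continuous to discrete branching by Poisson sampling is familiar from L\'evy trees \citep{dlg}. Our observation is that, once the generating functions are composed, the normalizing constants cancel and the theorem follows with no analysis of jumps.

The paper contributes the following:
\begin{itemize}
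\item A proof of the collapsed representation (Theorem~\ref{main}) that needs only the preliminaries in Section~\ref{prelim}. It makes no distinction between atomic and non-atomic measures.
\item Short derivations of the accompanying results of \citet{pd}, namely their Propositions 3.1, 3.2 and 3.4, Corollary 3.3 and Lemma 4.1.
\item The same proof for any finite tree of CRMs.
\end{itemize}

\section{Preliminaries and background}\label{prelim}

Throughout, $(S,\mathcal S)$ is a measurable space. A point process may have repeated points, and products over its points respect multiplicity.

\subsection{Poisson process}

A Poisson process $N$ with finite mean measure $\lambda$ consists of a Poisson$(\lambda(S))$ number of independent points with law $\lambda/\lambda(S)$. Hence, for measurable $u:S\to[0,1]$,
\begin{equation}\label{poisson}
\E\prod_{x\in N}(1-u(x))
=\sum_{l\ge0}\frac{e^{-\lambda(S)}}{l!}\Big(\int(1-u)\,\dd\lambda\Big)^l
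=\exp\Big(-\int u\,\dd\lambda\Big).
\end{equation}

Let $N_1,\dots,N_n$ be any finite point processes, and let $u_1,\dots,u_n:S\to[0,1]$ be measurable. Colour each point $x$ of $N_i$ red with probability $u_i(x)$, independently. The probability that no point is red is
\[
G(u)=\E\prod_{i=1}^n\prod_{x\in N_i}(1-u_i(x)).
\]
If $u_i=1-s_{ij}$ on the $j$th cell $A_j$ of a finite measurable partition, then $G(u)=\E\prod_{i,j}s_{ij}^{N_i(A_j)}$ is the joint generating function of the counts $N_i(A_j)$. Any finitely many measurable sets are unions of cells of one such partition. This proves the following standard fact.

\begin{lemma}\label{unique}
The functional $G$ determines the joint law of $N_1,\dots,N_n$.
\end{lemma}

\subsection{Completely random measures}

Let $\rho$ be a nonzero measure on $(0,\infty)$ with $\int\min(1,z)\rho(\dd z)<\infty$. Its Laplace exponent is
\[
\psi(t)=\int(1-e^{-tz})\,\rho(\dd z).
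\]
For a finite measure $\phi$ on $S$, possibly with atoms, $\CRM(\rho,\phi)$ is the law of $\Lambda=\sum_{(z,x)\in\Pi}z\delta_x$, where $\Pi$ is a Poisson process with mean measure $\rho\otimes\phi$.

Campbell's formula says that $\E\exp(-\sum_{y\in\Pi}g(y))=\exp(-\int(1-e^{-g})\,\dd\nu)$ for a Poisson process $\Pi$ with $\sigma$-finite mean measure $\nu$ and any measurable $g\ge0$ \citep[Theorem 3.9]{lp}. With $g(z,x)=zf(x)$ it reads
\begin{equation}\label{crm}
\E\exp\Big(-\int f\,\dd\Lambda\Big)=\exp\Big(-\int\psi(f)\,\dd\phi\Big),\qquad f\ge0 .
\end{equation}
Taking $f$ constant and decreasing to $0$ shows that $\Lambda(S)<\infty$ almost surely.

For $t>0$ and $m=1,2,\dots$, define
\[
\tau_m(t)=\int z^me^{-tz}\rho(\dd z)=(-1)^{m-1}\psi^{(m)}(t),
\qquad
q_t(m)=\frac{t^m\,\tau_m(t)}{m!\,\psi(t)}.
\]
For $v\in[0,1]$, we may sum the following nonnegative series under the integral sign:
\begin{equation}\label{key}
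\sum_{m\ge1}q_t(m)\big(1-(1-v)^m\big)
=\frac1{\psi(t)}\int e^{-tz}\big(e^{tz}-e^{tz(1-v)}\big)\rho(\dd z)
=\frac{\psi(tv)}{\psi(t)}.
\end{equation}
At $v=1$ this says that $q_t$ is a probability distribution. Call a group \emph{red} if it has at least one red member. Then \eqref{key} has the following meaning.

\begin{lemma}\label{group}
If the size of a group has law $q_t$ and its members are red independently with probability $v$, then the group is red with probability $\psi(tv)/\psi(t)$.
\end{lemma}

\section{The model}

Let $\mu$ be a finite measure on $S$, and let $\rho$ and $\bar\rho$ be as in Section~\ref{prelim}. We write $\bar\psi$, $\bar\tau_m$ and $\bar q_t$ for the quantities built from $\bar\rho$. The model is
\begin{equation}\label{model}
\begin{aligned}
\Phi&\sim\CRM(\rho,\mu),\\
\Lambda_i\mid\Phi&\sim\CRM(\bar\rho,\Phi),&&1\le i\le n,\\
N_i\mid\Phi,\Lambda_1,\dots,\Lambda_n&\sim\text{Poisson Process}(\Lambda_i),&&1\le i\le n,
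\end{aligned}
\end{equation}
with conditionally independent draws in each line.

Section~\ref{one} records what happens when one CRM is integrated out. Section~\ref{two} gives the sampler for \eqref{model} and proves that it is exact, without using Section~\ref{one}. The remaining proofs are in the appendix.

\subsection{Marginalizing out one measure}\label{one}

\begin{proposition}\label{single}
Let $\Lambda\sim\CRM(\rho,\phi)$ and $t>0$. Given $\Lambda$, let $N_1,\dots,N_n$ be independent Poisson processes with mean measure $t\Lambda$. Their joint law is produced as follows. Draw a Poisson process $M$ with mean measure $\psi(nt)\phi$. At each point of $M$ place a group of items whose size has law $q_{nt}$. Assign each item to one of $N_1,\dots,N_n$ uniformly. All choices are independent.
\end{proposition}

If $\phi$ is a non-atomic measure on a Borel space, the points of $M$ are almost surely different. Since no group is empty, $M$ is then the process of distinct points of $N_1,\dots,N_n$.

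Now number the items of each $N_i$ in uniformly random order. The groups partition the numbered items into blocks. A dot in a subscript denotes summation over that index.

\begin{proposition}\label{counts}
Fix totals $m_{1\cdot},\dots,m_{n\cdot}$ and a partition of $\{(i,l):1\le i\le n,\ 1\le l\le m_{i\cdot}\}$ into $k$ blocks, the $j$th of which has $m_{ij}$ items from $N_i$. With $\theta=\phi(S)$, the probability of these totals and this partition is
\begin{equation}\label{crmp}
\frac{\theta^ke^{-\theta\psi(nt)}\,t^{m_{\cdot\cdot}}}{\prod_i m_{i\cdot}!}\prod_{j=1}^k\tau_{m_{\cdot j}}(nt).
\end{equation}
\end{proposition}

\begin{corollary}\label{cond}
Given $M(S)=k$, the same event has probability
\begin{equation}\label{ccrmp}
\frac{k!\,t^{m_{\cdot\cdot}}}{\prod_i m_{i\cdot}!}\prod_{j=1}^k\frac{\tau_{m_{\cdot j}}(nt)}{\psi(nt)}.
\end{equation}
\end{corollary}

\noindent\textbf{Note:} At $t=1$, these are the CRM-Poisson and conditional CRM-Poisson distributions of \citet{pd}. They are probabilities of partitions of numbered items, rather than of count matrices. The printed Corollary 3.3 of that paper has a superfluous factor $\theta^k$, and $m_{i\cdot}$ in place of $m_{\cdot j}$ as the order of the derivative. When $t\ne1$, as at the upper level of the hierarchy, the factor $t^{m_{\cdot\cdot}}$ is needed for normalization.

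\medskip
\noindent\textbf{Example 1: The gamma process}\\
For $\rho(\dd z)=z^{-1}e^{-z}\dd z$ we have $\psi(t)=\ln(1+t)$ and $\tau_m(t)=(m-1)!/(1+t)^m$. Thus $q_t$ is the logarithmic distribution with parameter $t/(1+t)$.

\subsection{Marginalizing out the whole hierarchy}\label{two}

Put $a=\bar\psi(1)$ and $b=na$.

\begin{thm}[Pandey and Dukkipati]\label{main}
The following procedure, with all choices independent, generates the joint law of $N_1,\dots,N_n$ in \eqref{model}.
\begin{enumerate}
\item Draw a Poisson process $R$ of \emph{dishes} with mean measure $\psi(b)\mu$.
\item Give each dish a number of \emph{tables} with law $q_b$, and put each table in one of $n$ restaurants, chosen uniformly.
\item Give each table a number of \emph{customers} with law $\bar q_1$.
\end{enumerate}
Each customer of restaurant $i$ contributes one point to $N_i$, located at the dish of that customer's table. Almost surely only finitely many variables are drawn.
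\end{thm}

\begin{proof}
Finiteness holds because $\psi(b)\mu(S)<\infty$ and $q_b,\bar q_1$ are probability distributions on the positive integers. By Lemma~\ref{unique}, it remains to compare the probabilities $G(u)$ that no point is red.

In the model, apply \eqref{poisson} to the $N_i$, then \eqref{crm} to the $\Lambda_i$, then \eqref{crm} to $\Phi$:
\[
G(u)=\E\exp\Big(-\sum_i\int u_i\,\dd\Lambda_i\Big)
=\E\exp\Big(-\int\sum_i\bar\psi(u_i)\,\dd\Phi\Big)
=\exp\Big(-\int\psi\Big(\sum_i\bar\psi(u_i)\Big)\dd\mu\Big).
\]

In the procedure, consider a dish at $x$. By Lemma~\ref{group}, a table of this dish in restaurant $i$ is red with probability $\bar\psi(u_i(x))/a$. Restaurants are chosen uniformly, so the tables of the dish are red independently with probability $\sum_i\bar\psi(u_i(x))/b$. By Lemma~\ref{group} again, the dish is red with probability
\[
\psi\Big(\sum_i\bar\psi(u_i(x))\Big)\Big/\psi(b).
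\]
Given $R$, the dishes are red independently. Since $R$ has mean measure $\psi(b)\mu$, formula \eqref{poisson} gives the same $G(u)$ as in the model.
\end{proof}

\noindent\textbf{Note 1:} To recover the original notation, let $r_{ik}$ be the number of tables of the $k$th dish $R_k$ in restaurant $i$. Let $M_i=\sum_kr_{ik}\delta_{R_k}$, with points $M_{ij}$, and let $m_{ij}$ be the corresponding table sizes, so that $N_i=\sum_jm_{ij}\delta_{M_{ij}}$. Steps 1 and 2 are the sampler of Proposition~\ref{single} with $\phi=\mu$ and $t=a$. Hence the $M_i$ are jointly distributed as conditionally independent Poisson processes with mean measure $a\Phi$. By Corollary~\ref{cond}, step 2 draws from the conditional CRM-Poisson law with $t=a$, and step 3 draws in each restaurant from that law for $\bar\rho$ with $n=t=1$. This is the generative model in Section 3.2 of \citet{pd}. The description of step 2 as a total followed by a multinomial split is that of \citet{jlp23}.

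\medskip
\noindent\textbf{Note 2:} A proof by splitting jumps has to express the $N_i$ as counts on infinitely many jumps, mark and restrict a Poisson process at each level, regroup the retained jumps by atoms of $\Phi$, and identify a multivariate zero-truncated law. None of these steps occurs above. Nor have they moved into the prerequisites: the marking theorem is itself usually proved from Campbell's formula and uniqueness of transforms, which are the two general facts we use.

\medskip
Further levels need no new idea. Take a finite rooted tree whose root $o$ is not a leaf. Each non-leaf vertex $w$ carries a CRM $\Lambda_w$ with Laplace exponent $\psi_w$. Its base measure is the CRM at its parent, or $\mu$ if $w=o$. Each leaf $\ell$ carries a Poisson process $N_\ell$ whose mean measure is the CRM at its parent. The branches below $w$ are generated independently from $\Lambda_w$. Put $a_\ell=1$ at the leaves. At the other vertices put
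\[
b_w=\sum_{c\text{ child of }w}a_c,\qquad a_w=\psi_w(b_w),
\]
and let $q^w$ be the law $q_{b_w}$ built from $\psi_w$.

\begin{proposition}\label{tree}
Start at $o$ with a Poisson process of particles with mean measure $a_o\mu$. Replace each particle at a non-leaf vertex $w$ by a number of copies with law $q^w$, all with the same location in $S$. Move each copy to a child $c$ chosen with probability $a_c/b_w$. If all choices are independent, the particles arriving at the leaves have the joint law of the processes $N_\ell$.
\end{proposition}

\section{Consequences for Gibbs sampling}

Number the customers of each restaurant in uniformly random order. A \emph{seating} specifies the totals $m_{i\cdot}$, the partition of each restaurant's customers into tables, and the partition of all tables into dishes. Let $\theta=\mu(S)$ and $h(s)=\E e^{-s\Phi(S)}=e^{-\theta\psi(s)}$.

\begin{lemma}\label{seating}
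A seating with $p$ dishes, table counts $r_{ik}$ and table sizes $m_{ij}$ has probability
\begin{equation}\label{joint}
\theta^pe^{-\theta\psi(b)}\prod_{k=1}^p\tau_{r_{\cdot k}}(b)\;
\prod_{i=1}^n\frac{\prod_{j=1}^{r_{i\cdot}}\bar\tau_{m_{ij}}(1)}{m_{i\cdot}!}.
\end{equation}
For restaurant $i$ alone, a given total and partition into tables have probability
\begin{equation}\label{marginal}
(-1)^{m_{i\cdot}}\,h^{(r_{i\cdot})}(a)\,
\frac{\prod_{j=1}^{r_{i\cdot}}\bar\psi^{(m_{ij})}(1)}{m_{i\cdot}!}.
\end{equation}
\end{lemma}

The full conditionals under the prior are ratios of \eqref{joint}. Remove one table, discard its dish if that dish is now unused, and let the counts refer to what remains. The table takes dish $k$, or a new dish, with respective weights
\[
d_k=\frac{\tau_{r_{\cdot k}+1}(b)}{\tau_{r_{\cdot k}}(b)},\qquad d_{\mathrm{new}}=\theta\,\tau_1(b).
\]
Similarly, remove one customer of restaurant $i$ and discard any table or dish left empty. The customer joins table $j$, or opens a new table, with respective weights
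\[
\frac{\bar\tau_{m_{ij}+1}(1)}{\bar\tau_{m_{ij}}(1)},\qquad
\bar\tau_1(1)\Big(d_{\mathrm{new}}+\sum_kd_k\Big).
\]
A new table then chooses its dish with the weights $d$.

\medskip
\noindent\textbf{Note:} Formula \eqref{marginal} is Lemma 4.1 of \citet{pd}. Their weight for a new table is computed from it, and so conditions on one restaurant only. The weight above conditions on the whole franchise. The other three weights agree with theirs.

\medskip
\noindent\textbf{Example 2: Gamma processes at both levels}\\
Here $a=\ln2$, and the number of dishes is Poisson with mean $\theta\ln(1+n\ln2)$. The numbers of tables per dish and of customers per table are logarithmic. The dish weights are proportional to $r_{\cdot k}$ and $\theta$. The table weights are proportional to $m_{ij}$ and $(\theta+r_{\cdot\cdot})/(1+n\ln2)$.

\section{Conclusion}

Integrating out a CRM applies $\psi$ to a test function. Forming groups with size law $q_t$ applies the rescaled map $v\mapsto\psi(tv)/\psi(t)$ to the probability of being red. The constants in the sampler make the rescalings cancel between consecutive levels. This proves the collapsed representation at any depth, and the count distributions follow by counting labellings of the resulting finite object.

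\section*{Appendix}

\noindent\textbf{Proof of Proposition~\ref{single}}
\begin{proof}
By \eqref{poisson} and \eqref{crm}, the model has $G(u)=\exp(-\int\psi(t\sum_iu_i)\,\dd\phi)$. In the sampler, an item at $x$ is red with probability $\sum_iu_i(x)/n$. By Lemma~\ref{group}, a group at $x$ is red with probability $\psi(t\sum_iu_i(x))/\psi(nt)$. Applying \eqref{poisson} to $M$ gives the same $G(u)$, and Lemma~\ref{unique} finishes the proof.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{counts} and Corollary~\ref{cond}}
\begin{proof}
Condition on $M(S)=k$, and fix one of the $k!$ matchings of the blocks with the groups. The group matched with block $j$ sends $m_{ij}$ items to $N_i$, for every $i$, with probability
\[
q_{nt}(m_{\cdot j})\,\frac{m_{\cdot j}!}{n^{m_{\cdot j}}\prod_im_{ij}!}
=\frac{t^{m_{\cdot j}}\,\tau_{m_{\cdot j}}(nt)}{\psi(nt)\prod_im_{ij}!},
\]
independently over $j$. The random numbering then gives every group its prescribed labels with probability $\prod_{i,j}m_{ij}!/\prod_im_{i\cdot}!$. Multiplying these probabilities and summing over the matchings gives \eqref{ccrmp}. Multiplying by $\mathbb P(M(S)=k)=e^{-\theta\psi(nt)}(\theta\psi(nt))^k/k!$ gives \eqref{crmp}.
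\end{proof}

\noindent\textbf{Proof of Proposition~\ref{tree}}
\begin{proof}
Put $F_\ell=u_\ell$ at the leaves and $F_w=\psi_w(\sum_cF_c)$ elsewhere, where $c$ runs over the children of $w$. We use induction from the leaves, on each side.

In the model, given that the measure above $w$ is $\phi$, the subtree at $w$ has no red point with probability $\exp(-\int F_w\,\dd\phi)$. At a leaf this is \eqref{poisson}. The induction step is conditional independence followed by \eqref{crm}.

In the sampler, a particle at $w$ with location $x$ leads to a red point with probability $F_w(x)/a_w$. At a leaf this is the definition of the colouring. At any other vertex, each copy leads to a red point with probability
\[
\sum_c\frac{a_c}{b_w}\,\frac{F_c(x)}{a_c}=\frac{\sum_cF_c(x)}{b_w},
\]
independently, so Lemma~\ref{group} gives the induction step.

Applying \eqref{poisson} to the initial particles, we find $G(u)=\exp(-\int F_o\,\dd\mu)$ on both sides. Lemma~\ref{unique} finishes the proof.
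\end{proof}

\noindent\textbf{Proof of Lemma~\ref{seating}}
\begin{proof}
Number the tables of each restaurant in uniformly random order too. By \eqref{crmp} with $t=a$, given table totals and a given partition of the numbered tables into dishes occur with probability
\[
\theta^pe^{-\theta\psi(b)}\prod_k\tau_{r_{\cdot k}}(b)\prod_i\frac{a^{r_{i\cdot}}}{r_{i\cdot}!}.
\]
Conditionally on this event, and independently over $i$, a specified assignment of numbered customers to the numbered tables of restaurant $i$ has probability
\begin{equation}\label{assign}
\frac{\prod_j\bar q_1(m_{ij})\,m_{ij}!}{m_{i\cdot}!}
=\frac{\prod_j\bar\tau_{m_{ij}}(1)}{a^{r_{i\cdot}}\,m_{i\cdot}!}.
\end{equation}
Each seating arises from $\prod_ir_{i\cdot}!$ numberings of its tables. Multiplying gives \eqref{joint}.

By Proposition~\ref{single}, the number of tables in restaurant $i$ is distributed as a Poisson variable with random mean $a\Phi(S)$. It therefore equals $r$ with probability
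\[
\frac{a^r}{r!}\,\E\big[\Phi(S)^re^{-a\Phi(S)}\big]=\frac{(-a)^r\,h^{(r)}(a)}{r!}.
\]
Take $r=r_{i\cdot}$, and multiply by \eqref{assign} and by the $r!$ numberings of the tables. Substituting $\bar\tau_m=(-1)^{m-1}\bar\psi^{(m)}$ gives \eqref{marginal}.
\end{proof}

\end{document}
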